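# Agnostic Control with a Random Time Horizon: Least Favorable Priors Need Not Be Discrete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carruth, Eggl, Fefferman and Rowley studied the control of $dq=(aq+u)\,dt+dW$ when $a$ is known only to lie in a bounded interval. For a fixed time horizon, and assuming that a Bellman equation has regular solutions, they showed that worst-case regret is minimized by the Bayesian strategy for a finitely supported prior. We show that slight uncertainty about the horizon can destroy this finiteness. Let the horizon be random and at least $L$, with hazard rate between $2/t$ and $(\log t)^\theta/t$ for $t\ge L$, where $0<\theta<1$. Such a horizon can have finite moments of all orders and small relative fluctuations. For large $L$, and for additive, multiplicative or hybrid regret, we prove that every least favorable prior has a positive Hölder continuous density on an open set carrying all but $L^{-1/1000}$ of its mass. Under the same hypotheses, no strategy that is optimal for a finitely supported prior minimizes worst-case regret. We assume nothing about the Bellman equation.

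## Introduction

In agnostic control, one must steer a system that depends on an unknown parameter, with no prior belief about that parameter. Carruth, Eggl, Fefferman and Rowley [3] analyze a model problem of this kind over a fixed time horizon. Their main theorem, conditional on an assumption about a PDE, says that it is optimal to act as a Bayesian who allows the parameter only finitely many values. Their numerical search for optimal strategies rests on this fact.

A controller rarely knows exactly how long its task will last, so it is natural to ask whether the theorem tolerates a random horizon. We exhibit a class of horizons, some of them nearly deterministic, for which the reduction to Bayesian control survives but the prior becomes almost entirely absolutely continuous.

### The Model System

As in [3], a particle with position $q(t)\in\mathbb R$ and control $u(t)\in\mathbb R$ obeys

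$$dq=(aq+u)\,dt+dW,\qquad q(0)=q_0. \tag{0.1}$$

Here $W$ is a Brownian motion, and the unknown $a$ lies in a known interval $[-A,A]$. A strategy $\sigma$ chooses $u$ from past observations. The precise definition is in Section 1.1.

The game ends at a time $T$ independent of everything else. We know the function $w(t)=\mathrm{Prob}(T>t)$, but not $T$ itself. Our expected cost is therefore

$$\mathrm{ECost}(\sigma,a)=E_a\int_0^\infty w(t)\,\{q(t)^2+u(t)^2\}\,dt .$$

Let $\mathrm{Opt}(a)=\inf_\sigma \mathrm{ECost}(\sigma,a)$. This is the cost of an opponent who knows $a$ and, like us, knows only the law of $T$. We let $\mathrm{Regret}(\sigma,a)$ denote either

$$\mathrm{ECost}(\sigma,a)-\mathrm{Opt}(a)\qquad\text{or}\qquad \frac{\mathrm{ECost}(\sigma,a)}{\mathrm{Opt}(a)+\gamma}.$$

The first is *additive regret*. The second is *multiplicative regret* if $\gamma=0$ and *hybrid regret* if $\gamma>0$. We set

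$$R^*=\inf_\sigma\ \sup_{|a|\le A}\mathrm{Regret}(\sigma,a),$$

and call a strategy *minimax* if it attains the infimum.

A *prior* is a probability measure $\mu$ on $[-A,A]$. A strategy is *optimal for $\mu$* if it minimizes $\mathrm{ECost}(\sigma,\mu)=\int \mathrm{ECost}(\sigma,a)\,d\mu(a)$.

The inequality $\mathrm{Regret}(\sigma,a)\le R^*$ is equivalent to $\mathrm{ECost}(\sigma,a)\le b(a)$, where $b=\mathrm{Opt}+R^*$ for additive regret and $b=R^*(\mathrm{Opt}+\gamma)$ otherwise. Hence every prior satisfies

$$\inf_\sigma \mathrm{ECost}(\sigma,\mu)\le\int b\,d\mu. \tag{0.2}$$

We call $\mu$ *least favorable* if equality holds.

For deterministic $T$, and under the PDE Assumption made there, Theorem 3 of [3] provides a finitely supported least favorable prior. The optimal strategy for that prior is minimax, and its regret is maximized at only finitely many values of $a$.

We work with the following horizons.

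**Horizon Assumption.** We have $w(t)=\exp(-\int_0^t\lambda)$, where

$$\lambda(t)=0\ \text{ for }t<L,\qquad \frac2t\le\lambda(t)\le\frac{(\log t)^\theta}{t}\ \text{ for }t\ge L. \tag{H}$$

For large $L$, this includes the Pareto law $w(t)=\min\{1,(L/t)^\alpha\}$ with any fixed $\alpha\ge2$. It also includes $\lambda(t)=(\log t)^\theta/t$. In that case all moments of $T$ are finite, and $E|T/L-1|^p\to0$ for every $p$ as $L\to\infty$.

In the three theorems below, we fix $A>0$, $q_0\in\mathbb R$, $\theta\in(0,1)$ and a notion of regret. We assume (H) with $L\ge L_0$, where $L_0$ depends only on these data.

**Theorem 1.** *Minimax strategies and least favorable priors exist. Every minimax strategy is optimal for every least favorable prior.*

That theorem is routine. The next one is our main result.

**Theorem 2.** *Let $\mu$ be any least favorable prior. There is a finite union $\mathcal O$ of open intervals, with*

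$$\mu(\mathcal O)\ge1-L^{-1/1000},$$

*on which $\mu$ has a positive, Hölder continuous density. Every minimax strategy has regret exactly $R^*$ at Lebesgue-almost every point of $\mathcal O$.*

A strategy might be optimal for several priors, so Theorem 2 alone does not exclude finite ones. The last theorem does.

**Theorem 3.** *No strategy that is optimal for a finitely supported prior is minimax.*

### Recap

We keep the dynamics, the running cost, the parameter range and the notions of regret of [3], and change only the horizon. Under (H), with $L$ large, each finiteness assertion in Theorem 3 of [3] fails. Thus that theorem cannot be extended to all horizons with finite moments of every order, even if $T/ET$ is required to be close to $1$. We make no claim about bounded horizons or exponential tails.

### Ideas from the Proofs

Finiteness is proved in [3] by showing that regret is a nonconstant analytic function of $a$. That argument has no evident analogue under (H), but its failure proves nothing by itself. Atoms at spacing $h$ are noticed only around time $h^{-2}$, and the chance of surviving that long can be smaller than every power of $h$. Any competing prior must therefore agree with $\mu$ to extreme accuracy at earlier times.

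We first measure time by the clock $s=\int q^2\,dt$. On this clock, every strategy observes a Brownian motion with drift $a$. Nearly optimal strategies spend very little on probing, so they barely affect the clock. It follows that a least favorable prior almost minimizes, locally, a weighted integral of the Fisher informations of its Gaussian smoothings.

We then prove a regularity theorem for such almost-minimizers. If $\mu$ looks flat at scale $h$, we can remove its frequencies above about $1/h$ and keep it nonnegative. The change is invisible at early times. At intermediate times it does no harm to leading order, by Plancherel's theorem. At later times it raises the Bayesian regret, unless $\mu$ was already flat at a finer scale. Iteration produces a density.

### Future Directions

- Find the exact tail condition for finite support. A formal Denjoy–Carleman computation suggests divergence of $\int^\infty t^{-3/2}\sqrt{\log(1/w(t))}\,dt$. We have proved neither direction of this guess.
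- Describe the mass outside $\mathcal O$. We expect atoms at $\pm A$.

### Survey of Prior Literature

The model (0.1) is studied with a deterministic horizon in [3, 4, 5]. Bayesian control with an unknown drift is treated through viscosity solutions in [8], and a discounted problem in discrete time is treated in [16]. Neither of these two papers concerns least favorable priors.

In statistics, the discreteness of least favorable priors on a bounded interval goes back to Ghosh [11]; see also Casella and Strawderman [6]. Smith [15] proved the analogue for the amplitude-constrained Gaussian channel. Continuous priors arise as *limits* in the work of Bickel [1] and of Clarke and Barron [7]. Theorem 2 instead concerns the exact least favorable prior of a single problem. We know of no earlier result of this kind in adaptive control.

Several of our tools are borrowed. The passage to Fisher information uses Brown's identity [2], as in [1]. The clock $\int q^2dt$ comes from sequential estimation [14, Chapter 17]. Step 2 of Lemma 5 adapts the analytic continuation in [3], and Step 5 is a form of the IMS localization formula [9]. The iteration follows the usual pattern of $\varepsilon$-regularity proofs [12].

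## 1. The Game

The constants $c,C$ depend only on $A,q_0,\theta,\gamma$ and may change from line to line. We always take $L$ sufficiently large. From (H),

$$w(t')\le (t/t')^2\,w(t)\quad(t'\ge t\ge L),\qquad w(t')\ge (t/t')^{(\log t')^\theta}\,w(t)\quad(t'\ge t\ge1). \tag{1.1}$$

In particular, $L\le\int_0^\infty w\le2L$ and $(L+t)\,w(t)\le2L$. Expressions containing a factor $w(\tau)$ are zero when $\tau=\infty$.

### 1.1 Strategies

Consider the space of continuous paths $(q(t),U(t))_{t\ge0}$, with its natural filtration $\mathcal F_t$. We write $u=U'$ and define

$$\zeta_1(t)=\tfrac12\big(q(t)^2-q_0^2-t\big)-\int_0^tq\,dU,\qquad \zeta_2(t)=\int_0^tq^2,\qquad Z_a=e^{a\zeta_1-a^2\zeta_2/2}. \tag{1.2}$$

A *strategy* is a probability measure $P_0$ on this space under which:

- $U(t)=\int_0^tu$, with $u$ locally square integrable;
- $q-q_0-U$ is a standard $\mathcal F_t$-Brownian motion;
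- $Z_a$ is a martingale for each $|a|\le A$.

Define $P_a$ by $dP_a=Z_a(t)\,dP_0$ on $\mathcal F_t$. By Girsanov's theorem and Itô's formula, (0.1) holds under $P_a$, and $\zeta_1=a\zeta_2+\int q\,dW$.

This is a wide-sense formulation in the spirit of [10]. It includes every nonexploding rule that computes $u$ from past positions and coin flips.

A mixture of two strategies is a strategy. We may also *switch*, at a stopping time, to a feedback $u=-k(t,\zeta_1,\zeta_2)\,q$ with $k$ bounded and locally Lipschitz in $(\zeta_1,\zeta_2)$. The closed-loop equation does not explode for any $a$, so $Z_a$ remains a martingale.

### 1.2 Known $a$

Set $\omega(a)=\sqrt{1+a^2}$ and $\kappa_\infty(a)=a+\omega(a)$.

**Lemma 1 (Lemma on Known $a$).** *There is a function $\kappa(t,a)$, analytic in $a$ on a fixed complex neighborhood $\mathcal U$ of $[-A,A]$, such that*

$$|\kappa(t,a)-\kappa_\infty(a)|\le C(L+t)^{-1/2}\quad\text{on }\mathcal U \tag{1.3}$$

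*and the following holds. Put $\mathrm{Loss}[t_1,t_2]=\int_{t_1}^{t_2}w\,(u+\kappa(t,a)q)^2\,dt$. For every strategy, every $|a|\le A$ and every stopping time $\tau$,*

$$\mathrm{ECost}(\sigma,a)=\mathrm{Opt}(a)+E_a\mathrm{Loss}[0,\infty],\qquad \mathrm{Opt}(a)=\kappa(0,a)q_0^2+\int_0^\infty w\kappa\,dt, \tag{1.4}$$

$$E_a[w(\tau)q(\tau)^2]\le C\big(L+E_a\mathrm{Loss}[0,\tau]\big). \tag{1.5}$$

*Proof.* We solve $-\partial_t\kappa=(2a-\lambda)\kappa+1-\kappa^2$. With $\kappa=\kappa_\infty+y$, it suffices to solve

$$y(t)=-\int_t^\infty e^{-2\omega(t'-t)}\{y^2+\lambda(\kappa_\infty+y)\}(t')\,dt'.$$

Choose $\mathcal U$ so that $\operatorname{Re}\omega\ge1/2$ there. Since $\lambda(t)\le(L+t)^{-1/2}$, the right side is a contraction on the functions that are analytic in $a$ and bounded by $C(L+t)^{-1/2}$. This gives (1.3). In particular, $\kappa\ge c$ for $a\in[-A,A]$.

By Itô's formula,

$$w(q^2+u^2)\,dt+d(w\kappa q^2)=w\{(u+\kappa q)^2+\kappa\}\,dt+2w\kappa q\,dW.$$

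Define $\mathrm{Opt}$ for the moment by the formula in (1.4). Localization and Fatou's lemma give (1.5), and also "$\le$" in the first part of (1.4). If the expected cost is finite, the stochastic integral is a martingale and $\liminf_{t\to\infty} w(t)E_aq(t)^2=0$. So equality holds. The control $u=-\kappa q$ has zero loss, which identifies $\mathrm{Opt}$. ∎

### 1.3 Proof of Theorem 1

The feedback $u=-(A+1)q$ shows that $R^*<\infty$. Take strategies $P_0^n$ whose worst-case regrets tend to $R^*$. For each $t$, the quantity $E^n_a\int_0^t(q^2+u^2)$ is bounded uniformly in $n$ and $a$. Hence a subsequence of the $P^n_0$ converges weakly to some $P_0$.

The first two properties of a strategy pass to the limit. Approximating $\int q\,dU$ by Riemann sums shows that $(q,U,\zeta_1)$ converges in law. Moreover,

$$E_0^n[Z_a(t)\log Z_a(t)]=\tfrac12a^2E_a^n\zeta_2(t)$$

is bounded in $n$, so the $Z_a(t)$ are uniformly integrable. Therefore $P_0$ is a strategy and $P_a^n\to P_a$ weakly. The cost is lower semicontinuous, so $P_0$ is minimax.

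Next, let $\mathcal S$ be the convex set of strategies whose expected cost is finite and continuous in $a$. We claim that the infimum in (0.2) may be taken over $\mathcal S$.

Suppose $\mathrm{ECost}(\sigma,\mu)<\infty$. Let $\tau$ be the earlier of $t$ and the first time that $|q|+\int u^2\ge n$. At time $\tau$, switch to $u=-(A+1)q$. Since $q,\zeta_1,\zeta_2$ and the cost are bounded up to time $\tau$, the new strategy lies in $\mathcal S$. Its expected cost after $\tau$ is at most $CE[w(\tau)(L+\tau+q(\tau)^2)]$. This tends to zero if we let $n\to\infty$ and then $t\to\infty$ along a suitable sequence. The claim follows.

Kneser's minimax theorem [13] allows us to interchange maximum and infimum for a function on a product of convex sets that is affine in each variable, provided it is continuous in the maximizing variable and that variable ranges over a compact set. Thus

$$\max_\mu\inf_{\sigma\in\mathcal S}\int(\mathrm{ECost}(\sigma,a)-b(a))\,d\mu=\inf_{\sigma\in\mathcal S}\max_a\,(\mathrm{ECost}(\sigma,a)-b(a))\ge0,$$

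where the inequality follows from the definition of $R^*$. So a least favorable prior exists.

Finally, a minimax $\sigma$ has $\mathrm{ECost}(\sigma,a)\le b(a)$ for all $a$. If $\mu$ is least favorable, then $\sigma$ is optimal for $\mu$, and

$$\mathrm{Regret}(\sigma,a)=R^*\quad\text{for }\mu\text{-almost every }a. \tag{1.6}$$

This completes the proof. ∎

## 2. Bayesian Strategies

### 2.1 Setup

In this chapter $\mu$ is an arbitrary prior. We write $P_\mu$ and $E_\mu$ for the joint law of $a$ and the path, and set

$$r(\mu)=\inf_\sigma E_\mu\mathrm{Loss}[0,\infty].$$

The posterior law of $a$ given $\mathcal F_t$ is proportional to $Z_a(t)\,d\mu(a)$. Write $\mathrm{Var}_t$ for posterior variance, and $\bar\kappa$ for the posterior mean of $\kappa(t,a)$.

We call $u=-\bar\kappa q$ the *myopic* control for $\mu$, and $v=u+\bar\kappa q$ the *probing* of a strategy. For stopping times $\tau\le\tau'$ and $G\in\mathcal F_\tau$, conditioning on $\mathcal F_t$ gives

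$$E_\mu\big[\mathrm{Loss}[\tau,\tau'];G\big]=E_\mu\Big[\int_\tau^{\tau'}w\,\{v^2+\mathrm{Var}_t(\kappa)\,q^2\}\,dt;\ G\Big]. \tag{2.1}$$

By (1.3), $\kappa$ is uniformly Lipschitz in $a$, so $\mathrm{Var}_t(\kappa)\le C\,\mathrm{Var}_t(a)$.

Let $\bar\omega$ be the posterior mean of $\kappa-a$. Then $1/2\le\bar\omega\le C$, and

$$dq=(-\bar\omega q+v)\,dt+d\bar W,$$

where the innovation $\bar W$ is an $\mathcal F_t$-Brownian motion under $P_\mu$. Let $dO=-O\,dt+d\bar W$, with $O(0)=0$. Solving the ODE for $q-O$ gives

$$|q(t)|\le|q_0|+|O(t)|+C\int_0^te^{-(t-t')/2}(|O|+|v|)\,dt'. \tag{2.2}$$

The same estimate holds starting from any stopping time.

Suppose that $\int_0^\infty v^2<\infty$. Then $\zeta_2(\infty)=\infty$. Indeed, otherwise $\zeta_1$ and $\int q\,dU$ would converge, and (1.2) would give the contradiction $q(t)^2\sim t$. We may therefore define

$$\tau(s)=\inf\{t:\zeta_2(t)=s\},\qquad X_s=\zeta_1(\tau(s))/s .$$

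By the time-change theorem for martingales, $s(X_s-a)$ is a standard Brownian motion under $P_a$. Thus the joint law of $a$ and $(X_s)$ does not depend on the strategy. The posterior at time $\tau(s)$ is the law of $a$ given $X_s$.

Set

$$d_s=|a-X_s|+E_\mu\big[|a-X_s|^4\,\big|\,X_s\big]^{1/4}.$$

This bounds the $L^4$ distance from the true $a$ to a draw from the posterior. Since $a-X_s$ is normal with variance $1/s$, Jensen's inequality gives

$$\|d_s\|_{L^p(P_\mu)}\le C\sqrt{p/s}\qquad(p\ge4). \tag{2.3}$$

### 2.2 The Cost of Myopic Play

**Lemma 2 (Lemma on Myopic Play).** *Suppose a strategy is myopic for $\mu$ after a stopping time $\tau$. For $G\in\mathcal F_\tau$ and $M\ge2$,*

$$E_\mu\big[\mathrm{Loss}[\tau,\infty];G\big]\le C(\log M)\,E_\mu[w(\tau);G]+\frac CM\big(L+E_\mu\mathrm{Loss}[0,\tau]\big).$$

*In particular, $r(\mu)\le C\log L$.*

*Proof.* Condition on $\mathcal F_\tau$. Once $\zeta_2$ has increased by $s$, the increment of $\zeta_1$ divided by $s$ estimates $a$ with mean square error $1/s$. At that moment the expected posterior variance is therefore at most $\min\{A^2,1/s\}$.

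Fix $t\ge L+\tau$ and let $D=\zeta_2(t)-\zeta_2(\tau)$. By (2.2), $ED^2\le S:=Ct^2(1+q(\tau)^4)$. Changing variables,

$$E\int_\tau^t\mathrm{Var}_{t'}(a)\,q^2\,dt'\le\int_0^S\min\{A^2,1/s\}\,ds+A^2E(D-S)_+\le C\log S .$$

Apply this at $t_k=2^k(L+\tau)$ for $k\ge0$, and note that $w(t_k)\le4^{-k}w(\tau)$. By (2.1), the conditional expected loss after $\tau$ is at most

$$Cw(\tau)\log\big(L+\tau+q(\tau)^2\big).$$

Now use $\log y\le\log M+y/M$ and (1.5). For the last assertion, take $\tau=0$ and $M=L$. ∎

### 2.3 Little Probing Is Needed

**Lemma 3 (Lemma on Probing).** *For every prior $\mu$ and every $M\ge L$, some strategy satisfies*

$$E_\mu\mathrm{Loss}[0,\infty]\le r(\mu)+\frac{CL\log M}{M},\qquad \int_0^\infty v^2\,dt\le C\log^2M .$$

*The second bound holds almost surely under every $P_a$.*

*Proof.* Start with a strategy whose expected loss is at most $r(\mu)+1/M$. For $B\ge1$ to be chosen, let $\tau_k$ be the first time that $\int v^2=kB$. Put $m_k=E_\mu w(\tau_k)$.

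Switching to myopic play at $\tau_k$ saves at most $1/M$. Since $w$ is nonincreasing, (2.1) and Lemma 2 give

$$Bm_{k+1}\le E_\mu\mathrm{Loss}[\tau_k,\infty]\le C_1m_k\log M+CL/M .$$

Take $B=2C_1\log M$. Then $m_k\le2^{-k}+CL/M$. Now switch to myopic play at $\tau_k$ with $k=\lceil\log_2M\rceil$, and apply Lemma 2 once more. ∎

### 2.4 Comparing the Two Clocks

From here on, we use a parameter $s_0\ge L^{1/4}$, and write

$$\Lambda=\log s_0,\qquad s_1=s_0^5 .$$

A quantity is *negligible* if it is $O(e^{-c\Lambda^2})$. An event is negligible if its probability is. By (1.1), $w(s_0)\ge\exp(-\Lambda^{1+\theta})$. Since $\theta<1$, a negligible quantity remains negligible after multiplication by $1/w(s_0)$ or by a fixed power of $s_0$.

Define

$$\mathcal W_a(s)=\kappa_\infty'(a)^2\,w\big(2\omega(a)s\big).$$

Note that $c\le\kappa'_\infty\le2$ on $[-A,A]$.

**Lemma 4 (Lemma on the Clock).** *Suppose that $\int_0^\infty v^2$ is finite, and at most $s_0^{1/10}$ outside a $P_\mu$-negligible event. For each $s\in[s_0,s_1]$, outside a $P_\mu$-negligible event, we have $\tau(s)\ge s$, $\mathrm{Var}_{\tau(s)}(a)\le\Lambda^2/s$, and*

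$$\big|w(\tau(s))\,\mathrm{Var}_{\tau(s)}(\kappa)-\mathcal W_a(s)\,\mathrm{Var}_{\tau(s)}(a)\big|\le s_0^{-1/3}\,w(s_0)/s .$$

*Proof.* By (2.2), (2.3) and Gaussian tail bounds, outside a negligible event we have

$$\sup_{t\le s_0^6}|q|\le Cs_0^{1/20},\qquad \sup_{t\le\tau(s)}\Big|\int_0^tq\,d\bar W\Big|\le\Lambda\sqrt s,\qquad \int_0^sd_{s'}\,ds'\le\Lambda\sqrt s,\qquad d_s\le\frac\Lambda{\sqrt s}.$$

Itô's formula gives

$$t=q(t)^2-q_0^2+2\int_0^t\bar\omega q^2-2\int_0^tvq-2\int_0^tq\,d\bar W .$$

For $t\le\tau(s)$ we have $|\int_0^tvq|\le s_0^{1/20}\sqrt s$. Taking $t=\min\{\tau(s),s_0^6\}$, we find that $\tau(s)\le Cs$.

At time $t=\tau(s')$, we have $|\bar\omega-\omega(a)|\le Cd_{s'}+C(L+t)^{-1/2}$. Using the identity above at $t=\tau(s)$, we obtain

$$|\tau(s)-2\omega(a)s|\le Cs_0^{1/10}\sqrt s\le Cs_0^{-2/5}s .$$

Hence $\tau(s)\ge s$. By (H),

$$w(\tau(s))=\big(1+O(\Lambda s_0^{-2/5})\big)\,w(2\omega(a)s).$$

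Finally, by (1.3), at time $t=\tau(s)$ we have

$$\kappa(t,a')=\kappa(t,a)+\kappa_\infty'(a)(a'-a)+O\big(|a'-a|^2+s^{-1/2}|a'-a|\big).$$

Draw $a'$ from the posterior. Its standard deviation is at most $d_s$, so

$$\big|\mathrm{Var}_{\tau(s)}(\kappa)-\kappa'_\infty(a)^2\,\mathrm{Var}_{\tau(s)}(a)\big|\le C\Lambda^3s^{-3/2}.$$

These estimates prove the lemma. ∎

## 3. Replacing a Piece of a Least Favorable Prior

### 3.1 Setup

In Chapters 3–5, $\mu$ is a least favorable prior. Put $g=\mathrm{Opt}-b$. By (0.2) and (1.4),

$$r(\pi)+\int g\,d\pi\le0=r(\mu)+\int g\,d\mu\qquad\text{for every prior }\pi. \tag{3.1}$$

The function $g$ is analytic on $\mathcal U$, and $|g|\le C\log L$ there. Indeed, for additive regret, $g=-R^*=-r(\mu)$. Otherwise $g=(1-R^*)(\mathrm{Opt}+\gamma)-\gamma$, where $|\mathrm{Opt}|\le CL$ on $\mathcal U$ and $\mathrm{Opt}\ge cL$ on $[-A,A]$. In that case (3.1) and Lemma 2 give $|R^*-1|\le C(\log L)/L$.

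Let $\phi_s$ be the centered normal density with variance $1/s$. For a finite nonnegative measure $m$, define

$$J_s(m)=\int\frac{\big((m*\phi_s)'\big)^2}{m*\phi_s}\,dx .$$

This functional is convex, translation invariant, and homogeneous of degree one. Consequently it is subadditive, it does not increase when $m$ is convolved with a probability measure, and it is nondecreasing in $s$. Brown's identity [2] states that, for any prior $\pi$,

$$E_\pi\,\mathrm{Var}(a\mid X_s)=\frac1s-\frac{J_s(\pi)}{s^2}. \tag{3.2}$$

The following seminorm measures the effect of a signed measure $\nu$ before time $\tau(s_0)$:

$$\|\nu\|_{s_0}=\sup\Big\{\Big|\int\Phi\,d\nu\Big|:\ |\Phi^{(j)}|\le j!\,s_0^{j/2}\text{ on }[-A,A]\text{ for all }j\ge0\Big\}.$$

For an interval $I$, we write $kI$ for the concentric interval of length $k|I|$.

### 3.2 The Main Lemma on Replacement

**Lemma 5 (Main Lemma on Replacement).** *Let $s_0\ge L^{1/4}$. Let $I$ be an interval with center $x_0\in[-A,A]$ and length $s_0^{-0.49}\le|I|\le s_0^{-1/3}$. Let $\chi:\mathbb R\to[0,\frac12]$ be supported in $I$, and suppose $\sqrt\chi$ has Lipschitz constant at most $C/|I|$. Let $\tilde\mu\ge0$ be a measure on $I\cap[-A,A]$ with the same mass as $\chi\mu$. Then, up to a negligible error,*

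$$\int_{s_0}^{s_1}\frac{\mathcal W_{x_0}(s)}{s^2}\big[J_s(\chi\mu)-J_s(\tilde\mu)\big]ds\le Cw(s_0)\,\mu(3I)\Big(s_0^{-1/4}+\frac{\Lambda^4}{s_0|I|^2}\Big)+Cs_0\,\|\tilde\mu-\chi\mu\|_{s_0}.$$

*Proof.* Put $\nu=\tilde\mu-\chi\mu$ and $\pi=\mu+\nu$. Then $\pi$ is a prior, $\pi\ge\mu/2$, $|\nu|\le\pi$, and $\pi(3I)=\mu(3I)$. We will convert a good strategy for $\pi$ into a good strategy for $\mu$.

*Step 1: The strategies.* Let $\sigma$ be given by Lemma 3 for the prior $\pi$, with $M=e^{\Lambda^2}$. Its expected loss exceeds $r(\pi)$ negligibly, and its probing satisfies $\int v^2\le C\Lambda^4$. Set

$$\tau_0=\tau(s_0),\qquad G=\{X_{s_0}\in2I\}.$$

Then $P_a(G^c)$ is negligible for $a\in I$, and $P_a(G)$ is negligible for $a\notin3I$.

Let $\sigma'$ follow $\sigma$, except that on $G$ it switches at $\tau_0$ to myopic play for $\mu$. Let $\sigma''$ make that switch whether or not $G$ occurs. By (3.1), up to a negligible error,

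$$\int g\,d\nu\le r(\mu)-r(\pi)\le E_\mu^{\sigma'}\mathrm{Loss}[0,\infty]-E^\sigma_\pi\mathrm{Loss}[0,\infty]. \tag{3.3}$$

We split the right side into three parts.

*Step 2: Before $\tau_0$.* This part equals $-\int\Phi\,d\nu$, where

$$\Phi(z)=E_0^\sigma\Big[e^{z\zeta_1(\tau_0)-z^2s_0/2}\int_0^{\tau_0}w\,(u+\kappa(t,z)q)^2\,dt\Big].$$

Since $\int_0^{\tau_0}q^2=s_0$, the time integral is bounded by $Cs_0$ for $z\in\mathcal U$. The modulus of the exponential has mean $\exp(s_0(\operatorname{Im}z)^2/2)$. So $\Phi+g$ is analytic and bounded by $Cs_0$ within distance $s_0^{-1/2}$ of $[-A,A]$. Cauchy's estimates yield

$$\Big|\int(\Phi+g)\,d\nu\Big|\le Cs_0\|\nu\|_{s_0}. \tag{3.4}$$

*Step 3: After $\tau_0$, off $G$.* Here the two strategies agree. Since $|\nu|\le\pi$ and $\nu$ lives on $I$, this part is bounded in absolute value by

$$E_\pi^\sigma\big[\mathrm{Loss}[0,\infty];\ \{a\in I\}\cap G^c\big].$$

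The loss is at most $2\int v^2+C\int wq^2$. By (2.2), its $L^2$ norm is at most $CL\Lambda^4\le s_0^5$. By Cauchy–Schwarz, this part is negligible.

*Step 4: After $\tau_0$, on $G$.* Here we may replace $\sigma'$ by $\sigma''$.

Lemma 4 applies to $(\pi,\sigma)$. To see that it applies to $(\mu,\sigma'')$, note that the integral of the squared probing for that pair is at most

$$C\Lambda^4+2\int_0^{s_0}(\bar\kappa^\mu-\bar\kappa^\pi)^2(\tau(s))\,ds,$$

where superscripts indicate the prior. Compare each posterior mean with $\kappa(\tau(s),a)$, and use (2.3) together with $P_\mu\le2P_\pi$. The last integral then has $L^p(P_\mu)$ norm at most $Cp\Lambda$ for all $p\ge2$. So the hypothesis of Lemma 4 holds.

For $a\in3I$ and $s\in[s_0,s_1]$, (H) gives

$$|\mathcal W_a(s)-\mathcal W_{x_0}(s)|\le C\Lambda s_0^{-1/3}w(s_0).$$

Write $\mathrm{Err}$ for any quantity bounded by $Cs_0^{-1/4}w(s_0)\mu(3I)$ plus a negligible term. In (2.1), discard the probing and the times after $\tau(s_1)$, and substitute $ds=q^2dt$. Lemma 4 gives

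$$E^\sigma_\pi\big[\mathrm{Loss}[\tau_0,\infty];G\big]\ge\int_{s_0}^{s_1}\mathcal W_{x_0}(s)\,E_\pi[\mathrm{Var}(a\mid X_s);G]\,ds-\mathrm{Err}.$$

The strategy $\sigma''$ does no probing after $\tau_0$. By Lemma 2 with $M=e^{\Lambda^2}$, its expected loss on $G$ after $\tau(s_1)$ is at most $C\Lambda^2w(s_1)\mu(3I)$ plus a negligible term. Also, $w(s_1)\le s_0^{-2}w(s_0)$ by (1.1). Hence

$$E^{\sigma''}_\mu\big[\mathrm{Loss}[\tau_0,\infty];G\big]\le\int_{s_0}^{s_1}\mathcal W_{x_0}(s)\,E_\mu[\mathrm{Var}(a\mid X_s);G]\,ds+\mathrm{Err}.$$

We may drop the event $G$ when subtracting these estimates. Indeed, $E_\mu[\mathrm{Var}(a\mid X_s);G^c]$ is the minimum of $E_\mu[(a-\hat a)^2;G^c]$ over estimators $\hat a(X_s)\in[-A,A]$, and likewise for $\pi$. On $G^c$, the two joint laws of $(a,X_{s_0},X_s)$ differ negligibly in total variation. So the two minima differ negligibly.

Combining these facts with (3.2)–(3.4), we obtain

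$$\int_{s_0}^{s_1}\frac{\mathcal W_{x_0}(s)}{s^2}\big[J_s(\mu)-J_s(\pi)\big]ds\le\mathrm{Err}+Cs_0\|\nu\|_{s_0}. \tag{3.5}$$

*Step 5: Localization.* We may assume $\chi\mu\ne0$. Let $P=\mu*\phi_s$ and $\bar\chi(x)=E_\mu[\chi(a)\mid X_s=x]$, so that $(\chi\mu)*\phi_s=\bar\chi P$. Expanding the squares gives

$$J_s(\chi\mu)+J_s((1-\chi)\mu)-J_s(\mu)=\int\frac{(\bar\chi')^2}{\bar\chi(1-\bar\chi)}\,P\,dx. \tag{3.6}$$

Let $a,a'$ be independent draws from the posterior given $X_s=x$. Then

$$\bar\chi'=\tfrac s2\,E\big[(\chi(a)-\chi(a'))(a-a')\,\big|\,x\big].$$

The Lipschitz bound on $\sqrt\chi$ and Cauchy–Schwarz give

$$|\bar\chi'|\le\frac{Cs}{|I|}E\big[\sqrt{\chi(a)}\,(a-a')^2\,\big|\,x\big]\le\frac{Cs}{|I|}\sqrt{\bar\chi}\ E\big[(a-a')^4\,1_{a\in I}\,\big|\,x\big]^{1/2}.$$

Unconditionally, both $a-X_s$ and $a'-X_s$ are normal with variance $1/s$. Since $\bar\chi\le1/2$, the quantity (3.6) is at most $C\Lambda^4|I|^{-2}\mu(I)$ plus a negligible term.

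By subadditivity, $J_s(\pi)\le J_s((1-\chi)\mu)+J_s(\tilde\mu)$. Therefore, up to a negligible error,

$$J_s(\chi\mu)-J_s(\tilde\mu)\le J_s(\mu)-J_s(\pi)+C\Lambda^4|I|^{-2}\mu(I).$$

Substituting into (3.5) proves the lemma. ∎

## 4. Regularity of Least Favorable Priors

### 4.1 Setup

Fix $\beta=1/100$ and $h_0=L^{-1/2}$. For a measure $m$, write $m^h=m*\phi_{h^{-2}}$ for its smoothing at length scale $h$. We identify functions with the measures having those densities.

### 4.2 The First Scale

**Lemma 6.** *We have $J_L(\mu)\le h_0^{12\beta-2}$.*

*Proof.* Take $s_0=L^{1/4}$ and $H=s_0^{-7/4}$. On $[-A,A]$, write $\frac12=\sum_i\chi_i$, where each pair $(\chi_i,I_i)$ is as in Lemma 5. We arrange that $|I_i|$ is comparable to $s_0^{-1/3}$, that $\chi_i$ is supported in $\frac12I_i$, and that the $3I_i$ have bounded overlap.

Fix $i$. Let $k$ be a probability density with $\int (k')^2/k\le CH^{-2}$. Take it to be supported in $[0,H]$ if the center of $I_i$ is negative, and in $[-H,0]$ otherwise. Then $\tilde\mu=k*(\chi_i\mu)$ lives on $I_i\cap[-A,A]$. By convexity,

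$$J_s(\tilde\mu)\le\min\{J_s(\chi_i\mu),\ CH^{-2}\mu(I_i)\}.$$

Mass moves by at most $H$, so

$$s_0\|\tilde\mu-\chi_i\mu\|_{s_0}\le s_0^{3/2}H\mu(I_i)=s_0^{-1/4}\mu(I_i).$$

The integrand in Lemma 5 is nonnegative, so we may keep only $s\in[L,2L]$. There $\mathcal W_{x_0}(s)\ge L^{-o(1)}$, by (1.1). Since $J_s$ is nondecreasing in $s$, we obtain, up to a negligible error,

$$J_L(\chi_i\mu)\le\big(CH^{-2}+L^{1+o(1)}s_0^{-1/4}\big)\mu(3I_i)\le L^{15/16+o(1)}\mu(3I_i).$$

Sum over $i$ and use subadditivity. Since $h_0^{12\beta-2}=L^{0.94}$ and $15/16<0.94$, the lemma follows. ∎

### 4.3 Removing High Frequencies

For $0<h\le h_0$, set

$$\ell=h^{1-3\beta},\qquad \Gamma^2=h^{\beta-1},\qquad \delta=h^{\beta/4},\qquad s_0=h^{-2}\log^{-6}(1/h).$$

We will use repeatedly the inequalities

$$h/\ell\le s_0^{-1/2}/\ell\le\delta,\qquad \ell^{-1/2}=h^\beta\Gamma\le\delta\Gamma. \tag{4.1}$$

Let $\bar\mu=\mu/c_0$ for a number $c_0\ge h/2$. We call $\bar\mu$ *flat at $(x_0,h)$* if the interval $I^+=[x_0-8\ell,x_0+8\ell]$ lies in $[-A,A]$, and

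$$|\bar\mu^h-1|\le\delta\ \text{ on }I^+,\qquad \int_{I^+}|(\bar\mu^h)'|^2\le4\Gamma^2. \tag{4.2}$$

Let $\chi:\mathbb R\to[0,\frac12]$ be a rescaled Gevrey cutoff. We take $\chi=\frac12$ for $|x-x_0|\le\frac32\ell$, $\chi=0$ for $|x-x_0|\ge2\ell$, and

$$|\chi^{(j)}|\le(Cj^2/\ell)^j\qquad(j\ge1).$$

Since $(\chi')^2\le2\chi\sup|\chi''|$, the function $\sqrt\chi$ has Lipschitz constant at most $C/\ell$.

**Lemma 7 (Low-Pass Lemma).** *Suppose $\bar\mu$ is flat at $(x_0,h)$. There is a positive function $\tilde m$ with the following properties.*

*(A) The measures $\chi\tilde m$ and $\chi\bar\mu$ have equal mass, and $\|\chi\tilde m-\chi\bar\mu\|_{s_0}$ is negligible.*

*(B) For every $s\ge s_0$,*

$$J_s(\chi\tilde m)\le C\Gamma^2\qquad\text{and}\qquad J_s(\chi\tilde m)\le J_s(\chi\bar\mu)+C\delta\Gamma^2 .$$

*Proof. Step 1: Extension to the line.* Let $\eta:\mathbb R\to[0,1]$ equal $1$ for $|x-x_0|\le3\ell$, vanish for $|x-x_0|\ge4\ell$, and have Lipschitz constant $1/\ell$. Put

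$$m=1+\eta(\bar\mu-1).$$

Then $m\ge0$ and $\chi m=\chi\bar\mu$. By (4.2), $\bar\mu$ gives mass at most $Ch$ to each subinterval of $I^+$ of length $h$. So $m$ has this property on the whole line.

We need a commutator estimate. Let $k_h=h^{-1}k(\cdot/h)$ for a fixed Schwartz function $k$, and let $\psi$ be $\eta$ or $\chi$. If $n$ is a signed measure with $|n|([x,x+h])\le Ch$ for all $x$, then

$$\|k_h*(\psi n)-\psi\,(k_h*n)\|_\infty\le Ch/\ell,\qquad \|k_h'*(\psi n)-\psi\,(k_h'*n)\|_2\le C\ell^{-1/2}. \tag{4.3}$$

Indeed, the first expression is $\int k_h(x-y)(\psi(y)-\psi(x))\,dn(y)$. It has $L^\infty$ norm at most $Ch/\ell$. Its $L^1$ norm is at most $Ch$, because $x$ or $y$ must lie in the support of $\psi$. Applying these two bounds to $k'$ gives the second estimate.

Take $k$ Gaussian, $\psi=\eta$, and $n=(\bar\mu-1)1_{I^+}$. On the support of $\eta$, the part of $\bar\mu-1$ outside $I^+$ contributes negligibly to the smoothing and its derivative. Hence, on the whole line,

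$$\|m^h-1\|_\infty\le C\delta,\qquad \|(m^h)'\|_2\le C\Gamma. \tag{4.4}$$

*Step 2: The replacement.* Fix a smooth even function $\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Let $K$ and $K_1$ be the kernels whose Fourier transforms are this function evaluated at $h\xi$ and at $h\xi/4$, respectively.

Each kernel is the convolution of $\phi_{h^{-2}}$ with a function of $L^1$ norm at most $C$. So (4.4) gives

$$|K*m-1|+|K_1*m-1|\le C\delta,\qquad \|f\|_2\le C\Gamma,\quad\text{where }f=(K_1*m)' .$$

The signed measure $K*m-m$ has total variation at most $C\ell$, and its Fourier transform vanishes for $|\xi|\le1/h$.

Let $\Phi$ be as in the definition of $\|\cdot\|_{s_0}$, and take $j=\lceil\log^2(1/h)\rceil$. By Leibniz's rule, $|(\chi\Phi)^{(j)}|\le(2j\sqrt{s_0})^j$. Therefore

$$\Big|\int\chi\Phi\,d(K*m-m)\Big|\le C\int_{|\xi|>1/h}|\widehat{\chi\Phi}|\,d\xi\le Ch^{-1}(2jh\sqrt{s_0})^j\le Ch^{-1}e^{-j},$$

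which is negligible.

Set $\tilde m=K*m-c_1$, with the constant $c_1$ chosen to make the masses in (A) equal. The case $\Phi=1$ shows that $c_1$ is negligible. This proves (A), and $\tilde m=1+O(\delta)$ is positive.

Now fix $s\ge s_0$, and put

$$\varphi=\phi_s*\tilde m'=\phi_s*K*f,\qquad Q=\int\chi\varphi^2\le C\Gamma^2 .$$

We compare both Fisher informations with $Q$.

*Step 3: A lower bound for $J_s(\chi m)$.* Let $P=(\chi m)*\phi_s$. Completing a square gives

$$J_s(\chi m)\ge2\int P'\varphi-\int P\varphi^2 .$$

The Fourier transforms of $\varphi$ and $\varphi^2$ are supported in $|\xi|\le4/h$. So on the right we may replace $\chi m$ by $\Psi=K_1*(\chi m)$. This removes all dependence on the unknown fine structure of $m$. By (4.1) and (4.3),

$$\|\Psi-\chi\|_\infty\le C\delta,\qquad \|\Psi'-\chi f\|_2\le C\delta\Gamma .$$

Since also $|\chi*\phi_s-\chi|\le C\delta$, we obtain

$$\int P\varphi^2=Q+O(\delta\Gamma^2),\qquad \int P'\varphi=\int\chi f\cdot(\phi_s*\phi_s*K*f)+O(\delta\Gamma^2).$$

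The commutator of $\sqrt\chi$ with convolution by a kernel $k$ has norm at most $C\ell^{-1}\int|xk(x)|\,dx$ on $L^2$. For $k=\phi_s*K$ or $k=\phi_s*\phi_s*K$, this is at most $C\delta$.

Put $f_0=\sqrt\chi f$. Because $\hat K\ge\hat K^2$, Plancherel's theorem gives

$$\begin{aligned}\int P'\varphi&=\langle f_0,\ \phi_s*\phi_s*K*f_0\rangle+O(\delta\Gamma^2)\\&\ge\|\phi_s*K*f_0\|_2^2-C\delta\Gamma^2\ \ge\ Q-C\delta\Gamma^2 .\end{aligned}$$

Thus $J_s(\chi m)\ge Q-C\delta\Gamma^2$.

*Step 4: An upper bound for $J_s(\chi\tilde m)$.* Write $\chi_s=\chi*\phi_s$, so that $(\chi\tilde m)*\phi_s\ge(1-C\delta)\chi_s$. If $N$ is a random variable with density $\phi_s$, then

$$(\chi\tilde m)'*\phi_s=\chi_s\varphi+(\chi'\tilde m)*\phi_s+\mathrm{Cov}\big(\chi(\cdot+N),\,\tilde m'(\cdot+N)\big).$$

We estimate the squared norm of each term in $L^2(dx/\chi_s)$.

For the first term, it equals $Q+O(\delta\Gamma^2)$. For the second, Cauchy–Schwarz bounds it by $\int(\chi')^2\tilde m^2/\chi\le C/\ell$. For the third, the Gaussian Poincaré inequality gives

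$$\mathrm{Var}\,\chi(x+N)\le s^{-1}E\,\chi'(x+N)^2\le\frac{C\chi_s(x)}{s\ell^2},$$

so the squared norm is at most $C\Gamma^2/(s\ell^2)$.

By (4.1), the last two terms have norm at most $C\delta\Gamma$. Hence $J_s(\chi\tilde m)\le Q+C\delta\Gamma^2$. Together with Step 3, this proves (B). ∎

### 4.4 Passing to a Finer Scale

**Lemma 8 (Lemma on Improvement of Flatness).** *There is a constant $C_*$ with the following property. Let $0<\rho<1/2$, and take $L$ large enough, depending also on $\rho$. Suppose $h\le h_0$ and $\bar\mu$ is flat at $(x_0,h)$. Then, with $I^-=[x_0-\ell,x_0+\ell]$,*

$$|\bar\mu^{\rho h}-\bar\mu^h|\le h^{\beta/3}\ \text{ on }I^-,\qquad \int_{I^-}|(\bar\mu^{\rho h})'|^2\le C_*\Gamma^2 .$$

It matters that $C_*$ does not depend on $\rho$.

*Proof.* Apply Lemma 5 with $I=2I^-$ and $\tilde\mu=c_0\chi\tilde m$, and divide by $c_0$. We have $\bar\mu(3I)\le C\ell$. Using Lemma 7(A), we get

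$$\int_{s_0}^{s_1}\frac{\mathcal W_{x_0}(s)}{s^2}\big[J_s(\chi\bar\mu)-J_s(\chi\tilde m)\big]ds\le Cw(s_0)\Big(\ell s_0^{-1/4}+\frac{\Lambda^4}{s_0\ell}\Big)\le\frac{w(s_0)}{s_0}\,\delta\Gamma^2 .$$

By Lemma 7(B), the bracket is at least $-C\delta\Gamma^2$ for every $s$. Put $S=(\rho h)^{-2}$. For $s\in[S,2S]$, the bracket is also at least $J_S(\chi\bar\mu)-C\Gamma^2$. Hence

$$J_S(\chi\bar\mu)\le C\Gamma^2+C\,\frac{S}{s_0}\cdot\frac{w(s_0)}{\mathcal W_{x_0}(2S)}\cdot\delta\Gamma^2 .$$

Here $S/s_0=\rho^{-2}\log^6(1/h)$. By (1.1), and because $\theta<1$,

$$\frac{w(s_0)}{\mathcal W_{x_0}(2S)}\le\exp\big(C\log^\theta(1/h)\,\log\log(1/h)\big)=h^{-o(1)}.$$

This estimate would fail for a bounded or exponential horizon. Since $\delta=h^{\beta/4}$, we conclude that $J_S(\chi\bar\mu)\le C\Gamma^2$, with $C$ independent of $\rho$.

Let $P=(\chi\bar\mu)^{\rho h}$. The bound on local masses gives $P\le C/\rho$, so $\int (P')^2\le C\Gamma^2/\rho$. Thus

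$$|P(x)-P(y)|\le C\rho^{-1/2}\,\Gamma\,|x-y|^{1/2}.$$

The function $(\chi\bar\mu)^h$ is the convolution of $P$ with a normal density of variance less than $h^2$. Therefore

$$|P-(\chi\bar\mu)^h|\le C\rho^{-1/2}h^{\beta/2}.$$

By (4.4), $(\chi\bar\mu)^h\le3/4$. So in fact $P\le1$, and $\int (P')^2\le C\Gamma^2$.

On $I^-$, the functions $2P$ and $2(\chi\bar\mu)^h$ differ negligibly from $\bar\mu^{\rho h}$ and $\bar\mu^h$, and so do their derivatives. The lemma follows. ∎

### 4.5 Proof of Theorem 2

Fix $\rho$ so small that $\rho^{\beta-1}\ge4C_*$ and $\rho^{1-3\beta}\le1/8$. Set $h_k=\rho^kh_0$ and $\ell_k=h_k^{1-3\beta}$.

*Good intervals.* Let $P=\mu^{h_0}$. Divide $[-A,A]$ into equal intervals of length comparable to $h_0^{1-4\beta}$. Call such an interval $I_0$ *good* if the mean $c_0$ of $P$ over $I_0$ is at least $h_0$, and

$$\int_{I_0}(P')^2/P\le h_0^{11\beta-2}\int_{I_0}P .$$

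By Lemma 6, the other intervals carry $P$-mass at most $h_0^\beta+2Ah_0$.

Beyond distance $h_0\log L$ from $[-A,A]$, the function $P$ and its integral are $O(e^{-c\log^2L})$. Apply Poincaré's inequality to $\sqrt P$ on the two remaining end intervals. It shows that the $P$-mass outside $[-A,A]$ is at most

$$C(h_0\log L)^2J_L(\mu)+O(e^{-c\log^2L})\le h_0^\beta .$$

So the good intervals carry $P$-mass at least $1-Ch_0^\beta$.

Fix a good $I_0$, and put $F_k=\mu^{h_k}/c_0$. By Cauchy–Schwarz, $\sqrt{F_0}$ oscillates by at most $Ch_0^{3\beta/2}$ on $I_0$. Hence

$$|F_0-1|\le h_0^\beta\ \text{ on }I_0,\qquad \int_{I_0}(F_0')^2\le Ch_0^{7\beta-1}\le h_0^{\beta-1}. \tag{4.5}$$

*The induction.* Obtain $I_{k+1}$ from $I_k$ by removing a length $8\ell_k$ from each end. The total length removed is at most $Ch_0^\beta|I_0|$. We claim that for every $k$:

- $(\mathrm A_k)$ The integral of $(F_k')^2$ over any subinterval of $I_k$ of length at most $16\ell_k$ is at most $h_k^{\beta-1}$.
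- $(\mathrm B_k)$ If $k\ge1$, then $|F_k-F_{k-1}|\le2h_{k-1}^{\beta/3}$ on $I_k$.

The case $k=0$ is (4.5). Assume the claims up to $k$. Then $|F_k-1|\le Ch_0^{\beta/3}$ on $I_k$. Moreover,

$$|F_k(x)-F_k(y)|\le Cd^{\beta/3}\qquad\text{if }x,y\in I_k,\quad |x-y|\le d,\quad h_k\le d\le1. \tag{4.6}$$

To check (4.6), let $j\le k$ be the least index with $h_j\le d$. Then $|F_k-F_j|\le Cd^{\beta/3}$ on $I_k$. If $j=0$, use (4.5). If $j>0$, then $d<h_j/\rho\le\ell_j$, and $(\mathrm A_j)$ gives

$$|F_j(x)-F_j(y)|\le(d\,h_j^{\beta-1})^{1/2}\le Cd^{\beta/2}.$$

Now let $x_0\in I_{k+1}$. By $(\mathrm A_k)$, and by (4.6) with $d=8\ell_k$, the measure $\mu/(c_0F_k(x_0))$ is flat at $(x_0,h_k)$. Lemma 8 and our choice of $\rho$ give $(\mathrm A_{k+1})$ and $(\mathrm B_{k+1})$. The induction is complete.

*The density.* On the interior $I_\infty$ of $\bigcap_kI_k$, the $F_k$ converge uniformly to a function $F=1+O(h_0^{\beta/3})$. By (4.6), $F$ is Hölder continuous. Since $\mu^{h_k}\to\mu$ weakly, $\mu$ has the positive density $c_0F$ on $I_\infty$. Also,

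$$\mu(I_\infty)\ge(1-Ch_0^{\beta/3})\int_{I_0}P .$$

Let $\mathcal O$ be the union of the $I_\infty$ over all good intervals. Then

$$\mu(\mathcal O)\ge1-CL^{-1/600}\ge1-L^{-1/1000}.$$

The last assertion of Theorem 2 follows from (1.6). ∎

## 5. Finite Priors Never Give Minimax Strategies

We now prove Theorem 3. In this chapter, $L$ is fixed, and constants may depend on $L$ and on the priors.

Suppose that $\sigma$ is minimax and is optimal for a finitely supported prior $\pi$. By Theorem 1, it is also optimal for $\mu$. By Theorem 2, there is a closed interval $I$ with $\mu(I)>0$, all of whose points have the same unique nearest atom $a_*$ of $\pi$, with $a_*\notin I$. We show that, when $a\in I$, the two priors eventually demand incompatible controls.

*What $\mu$ demands.* Put $y=u+\kappa(t,a)q$. Switching to myopic play at time $t$ cannot help. So Lemma 2 with $M=1/w(t)$, together with (1.1), gives

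$$E_\mu\int_t^{2t}y^2\le C\,\frac{w(t)}{w(2t)}\,\log\frac1{w(t)}=t^{o(1)}\qquad(t\to\infty).$$

Summing over dyadic intervals, we get $E_\mu\int_0^ty^2\le t^{o(1)}$.

Compare $dq=\{-(\kappa-a)q+y\}\,dt+dW$ with the Gaussian process obtained by setting $y=0$. The mean square of their difference at time $t$, and its integral over $[0,t]$, are at most $t^{o(1)}$. Consequently $E_\mu q(t)^2\le t^{o(1)}$ and $E_\mu\zeta_2(t)\le Ct$. In probability,

$$\zeta_2(t)/t\to1/(2\omega(a)),\qquad \zeta_1(t)/\zeta_2(t)\to a. \tag{5.1}$$

By the pigeonhole principle, there are times $t_n\to\infty$ with

$$E_\mu\int_{t_n}^{t_n+1}q^2\le C,\qquad E_\mu\int_{t_n}^{t_n+1}(u+\kappa(t,a)q)^2\to0. \tag{5.2}$$

*What $\pi$ demands.* Let $\epsilon_t$ be the mass that the $\pi$-posterior at time $t$ gives to atoms other than $a_*$. Under $P_\pi$, the posterior variance is a bounded supermartingale, and it is at most $C\epsilon_t$ at time $t$. By (2.1), (2.2) and Cauchy–Schwarz, myopic play from time $t$ has conditional expected loss at most $C\epsilon_t^{1/2}(1+q(t)^2)$.

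An optimal strategy for $\pi$ does at least as well, since we may switch on any event in $\mathcal F_t$. Hence

$$(1-\epsilon_t)\,E_{a_*}\Big[\int_t^{t+1}(u+\kappa(t',a_*)q)^2\,dt'\,\Big|\,\mathcal F_t\Big]\le\frac{C\epsilon_t^{1/2}(1+q(t)^2)}{w(t+1)}. \tag{5.3}$$

All the $P_a$ are equivalent on $\mathcal F_t$, so (5.3) holds almost surely under each of them.

*The contradiction.* Work under $P_\mu$, conditioned on $a\in I$. By (5.1) and the formula for the posterior, $\epsilon_t\le e^{-ct}$ with probability tending to one. Since $w(t+1)\ge e^{-o(t)}$, the right side of (5.3) tends to zero in probability.

The likelihood ratio of $P_a$ to $P_{a_*}$ over $[t_n,t_n+1]$ is

$$\exp\Big((a-a_*)\int_{t_n}^{t_n+1}q\,dW+\tfrac12(a-a_*)^2\int_{t_n}^{t_n+1}q^2\Big).$$

By (5.2), it is bounded in probability. Therefore (5.3) implies that

$$\int_{t_n}^{t_n+1}(u+\kappa(t,a_*)q)^2\to0\quad\text{in probability}.$$

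For large $t$, we have $|\kappa(t,a)-\kappa(t,a_*)|\ge c$ on $I$. Comparing with (5.2), we find that $\int_{t_n}^{t_n+1}(q^2+u^2)\to0$ in probability.

By (0.1), the distance in $L^2[t_n,t_n+1]$ from $W$ to the constant functions then tends to zero in probability. But that distance is almost surely positive, and its law does not depend on $n$. This contradiction proves Theorem 3. ∎
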